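# In-Context Learning as Kernel Regression: A Corrected Statement and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model can solve a new task from a few demonstrations in its prompt. To explain this, Han, Wang, Zhao and Ji (2025) state that Bayesian prediction under a mixture of hidden Markov models agrees with a kernel regression, up to an error $\eta^2\epsilon_\theta+O(\sqrt{\ln(4m/\delta)/n})$. We look for a simpler proof of their theorem. The printed statement turns out to be degenerate or false. With ordinary matrix inverses it covers only one-state models, and with pseudo-inverses it has small counterexamples. We therefore give a short proof of a corrected statement. After the rows of the operators defining the kernel are normalized, the stated bound holds for the kernel average used in the original argument, with no further assumption on the model. For the ratio form, the bias $\beta=\eta^2\epsilon_\theta$ becomes $\beta/(1-\beta)$, provided $\beta<1$. Both bias terms are sharp. The proof uses one linear identity and the inequalities of Hoeffding and Markov.

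## 1 Introduction

Large language models are capable of in-context learning (ICL): shown some labelled examples and a new input, they predict its label without any change to their weights. One account treats this as Bayesian inference about a latent task (Xie et al., 2022). Han et al. (2025), abbreviated HWZJ, connect that account to attention. Their Theorem 1 compares the Bayesian prediction with the first of the two estimators

$$
\hat{\mathbf y}=\frac{\sum_{i=1}^n \mathcal K(\mathbf x_{\rm test},\mathbf x_i)\,\mathbf e(y_i)}{\sum_{i=1}^n \mathcal K(\mathbf x_{\rm test},\mathbf x_i)},
\qquad
\tilde{\mathbf y}=\frac1n\sum_{i=1}^n \mathcal K(\mathbf x_{\rm test},\mathbf x_i)\,\mathbf e(y_i),
\tag{1}
$$

where $\mathbf e(y)$ is a one-hot vector. Their proof treats only the second.

This paper asks *how little is needed to prove such a comparison*. We do not prove the printed theorem for general mixtures, because there it is false. One cause is that its proof identifies a joint probability with a conditional one. Another is that the kernel takes both signs, so the terms in the denominator of $\hat{\mathbf y}$ can cancel.

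Section 4 states a corrected theorem covering both estimators, and Appendix A proves it in three short steps. Section 5 shows by examples that both defects are real and that the corrected bias terms cannot be improved. The proof does not depend on these examples.

## 2 Related Work

### 2.1 In-Context Learning as Bayesian Inference

The mixture model and the prompt format come from Xie et al. (2022), who show that the posterior asymptotically selects the correct task. Wies et al. (2023) obtain finite-sample bounds from concentration of log-likelihood ratios, assuming a lower bound on every token probability. Wakayama and Suzuki (2025) assume sub-exponential log-likelihood increments, and Tong et al. (2026) prove exponential convergence in a related latent-task model. HWZJ also use concentration of log-likelihood ratios.

We instead take the expectation of a small power of the likelihood ratio. This device is classical. It goes back to Chernoff (1952), and appears in the error bounds of Hellman and Raviv (1970) and in the study of misspecified posteriors by Kleijn and van der Vaart (2006).

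### 2.2 Attention and Kernel Regression

HWZJ is the closest earlier work, and we know of no other proof or correction of its theorem. The inverse-moment kernel is theirs. So are the comparison of both predictors with the true task's label distribution and the use of a reproducing identity followed by Hoeffding's inequality. Zhang et al. (2023) give a different link between attention, kernels and Bayesian model averaging, in a Gaussian linear model. The normalization we use is the usual one in HMM filtering (Rabiner, 1989).

## 3 Formulation

### 3.1 Preliminaries: Hidden Markov Models

Consider a hidden Markov model (HMM) with $d$ states, a vocabulary $\mathcal O$ of size $m\ge2$, a transition matrix $T$ and an emission matrix $B$. It is a finite mixture: the states split into blocks, one for each task $\theta\in\Theta$, and no transition leaves a block. Task $\theta$ has a start state $s_\theta$ and a prior probability $\pi_\theta>0$. We write $P_\theta(\mathbf o)$ for the probability that the output from $s_\theta$ begins with the string $\mathbf o$. The pre-training distribution is $P=\sum_\theta\pi_\theta P_\theta$.

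The observable operator (Jaeger, 2000) of a string $\mathbf x=(o_0,\dots,o_{l-1})$ is

$$
T_{\mathbf x}=\prod_{j=0}^{l-1}\operatorname{diag}\big(B(\cdot,o_j)\big)\,T .
$$

Let $\bar T_{\mathbf x}$ be obtained by dividing each nonzero row of $T_{\mathbf x}$ by its sum. Row $s_\theta$ sums to $P_\theta(\mathbf x)$, so whenever this is positive,

$$
P_\theta(\mathbf x,y)=(T_{\mathbf x}B)(s_\theta,y),
\qquad
P_\theta(y\mid\mathbf x)=(\bar T_{\mathbf x}B)(s_\theta,y).
\tag{2}
$$

### 3.2 In-Context Learning

Fix a task $\theta^\star$, write $P_\star=P_{\theta^\star}$, and fix an input length $l\ge1$. The demonstrations $z_i=(\mathbf x_i,y_i)\in\mathcal O^{l+1}$ are i.i.d. under $P_\star$, and $\mathbb E$ denotes expectation under this law. With delimiter token $\#$, the prompt is

$$
\mathbf o_{ICL}=[z_1,\#,\dots,z_n,\#,\mathbf x_{\rm test}].
$$

Here $\mathbf x_{\rm test}\in\mathcal O^l$ is fixed and $P_\star(\mathbf x_{\rm test})>0$. A test input drawn independently from $P_\star$ is covered by conditioning. Put $f(\mathbf x)=P_\star(Y\mid\mathbf x)\in\mathbb R^m$.

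For a feature map $\phi$ on $\mathcal O^l$, let $\Sigma$ and $\Sigma_\star$ be the expectations of $\phi(\mathbf x)\phi(\mathbf x)^\top$ under $P$ and $P_\star$. Define

$$
\mathcal K(\mathbf x,\mathbf x')=\phi(\mathbf x)^\top\Sigma^{+}\phi(\mathbf x'),\qquad
\eta=\max_{\mathbf x}\|\phi(\mathbf x)\|_2,\qquad
\epsilon_\theta=\rho(\Sigma^{+}-\Sigma_\star^{+}),
$$

where $+$ denotes the Moore–Penrose inverse and $\rho$ the spectral radius. HWZJ take $\phi(\mathbf x)=\operatorname{vec}(T_{\mathbf x})$.

Two conventions follow their proof rather than their definitions. They call $\Sigma$ a covariance but use the uncentered second moment. They define $\epsilon_\theta$ as an infimum over lengths but use its value at the input length. The counterexample in Section 5.2 is valid under either choice of each convention.

### 3.3 Assumptions

The assumptions are those used by HWZJ.

**Assumption 1 (Delimiter).** A state that can emit $\#$ moves only to start states.

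**Remark.** Each block has one start state, so for all strings $\mathbf u,\mathbf v$,

$$
P_\theta(\mathbf u,\#,\mathbf v)=P_\theta(\mathbf u,\#)\,P_\theta(\mathbf v).
\tag{3}
$$

**Assumption 2 (Regularity and distinguishability).** There are $\epsilon_r,\epsilon_d>0$ such that $P_\star(z,\#)\ge\epsilon_r\epsilon_d\,P_\star(z)$ for every demonstration $z$. For every $\theta\ne\theta^\star$, the laws of one demonstration satisfy

$$
D_{KL}(P_\star\,\|\,P_\theta)>\ln\frac1{\epsilon_r\epsilon_d}.
$$

**Remark.** The first inequality is the form in which HWZJ use their lower bounds on emission and transition rates. The divergence may be infinite. A lower bound on the divergence between inputs alone is also sufficient, since appending the label cannot decrease it.

## 4 Theoretical Analysis

### 4.1 ICL as Kernel Regression

Theorem 1 of HWZJ asserts that, for $\phi(\mathbf x)=\operatorname{vec}(T_{\mathbf x})$ and with probability $1-\delta$,

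$$
\|\hat{\mathbf y}-P(Y\mid\mathbf o_{ICL})\|_\infty\le\eta^2\epsilon_\theta+O\!\left(\sqrt{\tfrac1n\ln\tfrac{4m}{\delta}}\right).
\tag{4}
$$

We read their equality sign as an upper bound. The corrected statement is as follows.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Take $\phi(\mathbf x)=\operatorname{vec}(\bar T_{\mathbf x})$, or more generally any feature map for which some matrix $W$ satisfies*

$$
f(\mathbf x)=W\phi(\mathbf x)\quad\text{whenever }P_\star(\mathbf x)>0.
\tag{5}
$$

*Put $\beta=\eta^2\epsilon_\theta$ and $\kappa=\max_{\mathbf x}|\mathcal K(\mathbf x_{\rm test},\mathbf x)|$. For every $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\|\tilde{\mathbf y}-P(Y\mid\mathbf o_{ICL})\|_\infty\le\eta^2\epsilon_\theta+O\!\left(\sqrt{\tfrac1n\ln\tfrac{4m}{\delta}}\right).
\tag{6}
$$

*If $\beta<1$ and $n\ge8\kappa^2(1-\beta)^{-2}\ln(4m/\delta)$, then on the same event $\hat{\mathbf y}$ is well defined and*

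$$
\|\hat{\mathbf y}-P(Y\mid\mathbf o_{ICL})\|_\infty\le\frac{\beta}{1-\beta}+O\!\left(\sqrt{\tfrac1n\ln\tfrac{4m}{\delta}}\right).
\tag{7}
$$

*The implied constants depend only on the model, $l$ and $\phi$.*

By (2), the normalized operator satisfies (5) in every model. The proof of the theorem is in Appendix A.

### 4.2 Insights Provided by the Proof

**What becomes simpler.** The longest part of the original argument identifies the task. It bounds the likelihood of the correct task from below and those of the others from above. It then substitutes these bounds into Bayes' formula and applies a concentration bound to sums of log-likelihood ratios. Here (3) gives the posterior odds exactly, as a product of i.i.d. factors. A small power of each factor has mean below one, and Markov's inequality finishes the step. No tail bound for log-likelihoods is needed, and tokens of probability zero need no separate treatment.

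**The original kernel.** HWZJ use (5) for $\operatorname{vec}(T_{\mathbf x})$, although by (2) it is the joint probability that is linear in $T_{\mathbf x}$. In every model where their step is valid, (6) gives the conclusion of their appendix, with their kernel and their bias term. In every other model, our proof still gives (6) for their kernel after adding the residual

$$
\big\|\mathbb E\big[f(\mathbf x)\phi(\mathbf x)^\top\big]\Sigma_\star^+\phi(\mathbf x_{\rm test})-f(\mathbf x_{\rm test})\big\|_\infty
$$

to the right side. Indeed, (5) is used only to show that this residual vanishes.

## 5 Analysis of Examples

We now test the printed statement on explicit models. Two facts are used throughout.

First, $P(Y\mid\mathbf o_{ICL})\to f(\mathbf x_{\rm test})$ in probability. This follows from Step 2 of Appendix A, which does not involve $\phi$.

Second, an injective linear change of features $\phi=A\psi$ leaves the kernel unchanged when the second moment $M$ of $\psi$ is invertible. This holds because $(AMA^\top)^+=(A^+)^\top M^{-1}A^+$ and $A^+A=I$.

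### 5.1 Can Ordinary Inverses Be Used?

They can be used only when $d=1$. Suppose $\Sigma$ is invertible for $\phi=\operatorname{vec}(T_{\mathbf x})$. Then no entry of $T_{\mathbf x}$ vanishes for all $\mathbf x$, so $T^l=\sum_{\mathbf x}T_{\mathbf x}$ is entrywise positive. Hence there is one task, and every state can occur at the label position.

Some state emits $\#$, so some demonstration $z$ of positive probability ends in $\#$. Since $P_\star(z,\#)>0$, equation (3) shows that the start state can emit $\#$. By Assumption 1 this state is absorbing, and positivity of $T^l$ forces $d=1$.

In that case (4) is true. The labels are independent of the inputs and have law $P(Y\mid\mathbf o_{ICL})$. The weights in $\hat{\mathbf y}$ are positive and uniformly $O(1/n)$, so Hoeffding's inequality, conditional on the inputs, gives the bound. For every larger model, the kernel requires a generalized inverse.

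### 5.2 Does the Printed Bound Hold When $\epsilon_\theta=0$?

It does not. For a positive probability vector $r=(r_{\mathtt a},r_{\mathtt b},r_{\mathtt c})$, let $G(r)$ be the following six-state task.

| State | Emits | Moves to |
|---|---|---|
| $s$ (start) | $\triangleright$ | $u_0$ with probability $r_{\mathtt a}+r_{\mathtt c}/2$, otherwise $u_1$ |
| $u_0$ | $\mathtt a,\mathtt c$ in the ratio $r_{\mathtt a}:r_{\mathtt c}/2$ | $v_0$ |
| $u_1$ | $\mathtt b,\mathtt c$ in the ratio $r_{\mathtt b}:r_{\mathtt c}/2$ | $v_1$ |
| $v_j$, $j=0,1$ | label $j$ | $h$ |
| $h$ | $\#$ | $s$ |

Take $l=2$. The inputs $\triangleright\mathtt a,\triangleright\mathtt b,\triangleright\mathtt c$ have law $r$, and their label distributions are $(1,0)$, $(0,1)$ and $(\frac12,\frac12)$. Their operators are supported on the entries $(s,v_0),(s,v_1)$, with values $(r_{\mathtt a},0)$, $(0,r_{\mathtt b})$ and $(r_{\mathtt c}/2,r_{\mathtt c}/2)$.

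Let $\theta^\star$ be $G(\frac14,\frac14,\frac12)$. Let a second task be a copy with the labels exchanged, and take any positive prior. The assumptions hold, since a delimiter always follows a demonstration and both divergences are infinite. The two tasks have the same input law, so $\epsilon_\theta=0$.

The features $\operatorname{vec}(T_{\mathbf x})$ are an injective linear image of $\psi=(1,0),(0,1),(1,1)$, for which

$$
M=\frac14\begin{pmatrix}3&2\\2&3\end{pmatrix},
\qquad
M^{-1}=\frac45\begin{pmatrix}3&-2\\-2&3\end{pmatrix}.
$$

For $\mathbf x_{\rm test}=\triangleright\mathtt a$, the three kernel values are $\frac{12}5,-\frac85,\frac45$. The law of large numbers gives

$$
\tilde{\mathbf y}\to\left(\tfrac45,-\tfrac15\right),\qquad
\hat{\mathbf y}\to\left(\tfrac43,-\tfrac13\right),\qquad\text{while}\qquad
P(Y\mid\mathbf o_{ICL})\to(1,0).
$$

The left side of (4) tends to $\frac13$ and the right side to $0$. The same bound fails for $\tilde{\mathbf y}$.

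The failure persists under other readings of the hypotheses.

- With a centered covariance, the kernel values are $6,2,8$ and $\hat{\mathbf y}\to(\frac7{12},\frac5{12})$.
- If labels are flipped with a small probability $\nu>0$, the divergences become finite and the limiting error of $\hat{\mathbf y}$ is $(1-2\nu)/3$.
- If distinguishability is required of the inputs alone, delete the second task. The requirement becomes vacuous and the limits do not change.

### 5.3 Is a Condition on the Denominator Needed?

It is, for both $T_{\mathbf x}$ and $\bar T_{\mathbf x}$. Take $l=1$ and three one-state tasks that emit uniformly from

$$
\{\#,\mathtt a,\mathtt b,\mathtt b'\},\qquad\{\#,\mathtt a,\mathtt c\},\qquad\{\#,\mathtt b,\mathtt b',\mathtt c\},
$$

with prior $(33,345,2)/380$. The first task is $\theta^\star$. Every state emits $\#$ with probability at least $\frac14$, every transition within a task has probability one, and all divergences between distinct tasks are infinite. The assumptions therefore hold even if the rate bounds are imposed on every state.

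Both feature maps are injective linear images of the vector $\psi$ that records which tasks can emit the token. On the classes $\#$, $\mathtt a$, $\{\mathtt b,\mathtt b'\}$, $\mathtt c$, it equals

$$
(1,1,1),\quad(1,1,0),\quad(1,0,1),\quad(0,1,1).
$$

These classes have pre-training probabilities $(495,493,70,462)/1520$, and $\mathbb E\psi=(4,2,3)/4$. For $v=(19,-19,14)$, the pre-training second moment $M$ satisfies

$$
1520\,Mv=6930\,(1,1,1)+2310\,(1,0,1)-2310\,(0,1,1)=2310\,(4,2,3).
$$

So $M^{-1}\mathbb E\psi$ is proportional to $v$, which is orthogonal to $\psi(\mathtt a)$.

For $\mathbf x_{\rm test}=\mathtt a$, the weights $K_i=\mathcal K(\mathtt a,\mathbf x_i)$ thus have mean zero. Their variance is positive because $\mathcal K(\mathtt a,\mathtt a)>0$. Labels are independent of inputs, so the two sums in

$$
\hat{\mathbf y}_{\mathtt a}-\frac14=\frac{\sum_iK_i\,(\mathbf 1[y_i=\mathtt a]-\frac14)}{\sum_iK_i}
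$$

are centered, uncorrelated and nondegenerate. By the bivariate central limit theorem, their ratio converges to a Cauchy law. The error therefore exceeds any fixed constant with positive limiting probability. For small $\delta$, no finite bias term can make (4) true.

### 5.4 Are the Corrected Bias Terms Sharp?

Both are sharp for $\phi=\operatorname{vec}(\bar T_{\mathbf x})$. Take $\theta^\star=G(q)$ and a second task $G(r)$ with two new label tokens. Given positive probability vectors $p$ and $q$, we can make the pre-training input law equal to $p$ by choosing $\pi_{\theta^\star}$ small and solving for $r$.

On the three inputs, $\phi$ consists of zeros and two copies of $\psi=(1,0),(0,1),(\frac12,\frac12)$. Every two-token string has at most one nonzero row in each block, so $\eta^2=2$. Writing $M_p$ for the second moment of $\psi$ under $p$, we obtain $\beta=\rho(M_p^{-1}-M_q^{-1})$.

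Fix $\gamma\in(0,1)$. For small $\alpha>0$, put $a_1=1/\alpha$ and $a_2=1+(1+\gamma)^2\alpha/(1-\alpha)$. Choose

$$
p=\frac{(a_2-\gamma,\;a_1-\gamma,\;4\gamma)}{a_1a_2-\gamma^2},
\qquad\text{so that}\qquad
M_p^{-1}=\begin{pmatrix}a_1&-\gamma\\-\gamma&a_2\end{pmatrix}.
$$

The entries of $p$ are positive, and they sum to one because $(a_1-1)(a_2-1)=(1+\gamma)^2$.

Take $\mathbf x_{\rm test}=\triangleright\mathtt a$ and let $q\to(\alpha,1-\alpha,0)$. Then $M_q^{-1}\to\operatorname{diag}(a_1,\frac1{1-\alpha})$ and $\mathbb E\tilde{\mathbf y}\to(1,-\gamma(1-\alpha))$. Now let $\alpha\to0$. We get $\beta\to\gamma$, while the large-$n$ errors of $\tilde{\mathbf y}$ and $\hat{\mathbf y}$ tend to $\gamma$ and $\gamma/(1-\gamma)$ respectively.

## 6 Conclusions and Future Work

The kernel-regression description of Bayesian in-context prediction has a short proof once the features determine the conditional label distribution linearly. Row normalization guarantees this without knowledge of the test task. The kernel average then satisfies the bound stated by HWZJ, and the ratio satisfies it with the sharp bias $\beta/(1-\beta)$. It would be useful to have a comparable result for a nonnegative kernel, which would be closer to softmax attention and would rule out cancellation.

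## 7 Limitations

Theorem 1 is a correction of (4), not a proof of it as printed. It requires either normalized operators or condition (5), and $\eta$ and $\epsilon_\theta$ are computed from the chosen features at the input length. The bound for the ratio also requires $\beta<1$. The results concern exact Bayesian prediction in a finite mixture, and do not show that a trained Transformer computes either estimator.

## A Proofs

We use Hoeffding's inequality (1963): if independent variables $X_i$ lie in intervals of lengths $c_i$, then $\Pr(|\sum_i(X_i-\mathbb EX_i)|>u)\le2\exp(-2u^2/\sum_ic_i^2)$.

**Proof of Theorem 1.** Write $\phi_0=\phi(\mathbf x_{\rm test})$ and $f_0=f(\mathbf x_{\rm test})$. We compare each predictor with $f_0$.

*Step 1: the kernel average.* Since $P_\star(\mathbf x_{\rm test})>0$, the vector $\phi_0$ lies in the range of $\Sigma_\star$. So (5) gives

$$
\mathbb E[f(\mathbf x)\phi(\mathbf x)^\top]\,\Sigma_\star^+\phi_0=W\Sigma_\star\Sigma_\star^+\phi_0=f_0 .
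$$

Put $D(\mathbf x)=\phi(\mathbf x)^\top(\Sigma^+-\Sigma_\star^+)\phi_0$. The matrix here is symmetric, so $|D|\le\beta$. As $\mathbb E[\mathbf e(y)\mid\mathbf x]=f(\mathbf x)$,

$$
\mathbb E\tilde{\mathbf y}=f_0+\mathbb E[D(\mathbf x)f(\mathbf x)].
\tag{8}
$$

Let $Z=\frac1n\sum_i\mathcal K(\mathbf x_{\rm test},\mathbf x_i)$ and $t=\kappa\sqrt{2\ln(4m/\delta)/n}$. The $m$ coordinates of $\tilde{\mathbf y}$ and their sum $Z$ are averages of i.i.d. variables in $[-\kappa,\kappa]$. By Hoeffding's inequality, all are within $t$ of their means, except with probability at most $(m+1)\delta/(2m)\le3\delta/4$. When this holds, (8) gives

$$
\|\tilde{\mathbf y}-f_0\|_\infty\le\beta+t.
\tag{9}
$$

*Step 2: the Bayesian prediction.* Let $w_\theta$ be the posterior probability of task $\theta$ given $\mathbf o_{ICL}$. By (3), $P(Y\mid\mathbf o_{ICL})=\sum_\theta w_\theta P_\theta(Y\mid\mathbf x_{\rm test})$, omitting terms of weight zero. Also by (3),

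$$
\frac{w_\theta}{w_{\theta^\star}}=a_\theta\prod_{i=1}^nL_\theta(z_i),
\qquad
a_\theta=\frac{\pi_\theta P_\theta(\mathbf x_{\rm test})}{\pi_{\theta^\star}P_\star(\mathbf x_{\rm test})},
\qquad
L_\theta(z)=\frac{P_\theta(z,\#)}{P_\star(z,\#)}.
$$

For $\theta\ne\theta^\star$, Assumption 2 gives $L_\theta(z)\le P_\theta(z)/(\epsilon_r\epsilon_dP_\star(z))$, and hence $\mathbb E\ln L_\theta\in[-\infty,0)$. Expectations are finite sums, so $(\mathbb EL_\theta^\tau-1)/\tau\to\mathbb E\ln L_\theta$ as $\tau\downarrow0$. We can therefore fix $\tau\in(0,1]$ and $\lambda>0$ with $\mathbb EL_\theta^\tau\le e^{-\lambda}$ for all $\theta\ne\theta^\star$.

Since $w_\theta\le w_\theta^\tau\le(w_\theta/w_{\theta^\star})^\tau$, independence gives

$$
\mathbb E[1-w_{\theta^\star}]\le Ce^{-\lambda n},\qquad C=\sum_{\theta\in\Theta}a_\theta^\tau\ge1 .
$$

Put $u=\ln(4C/\delta)\ge1$. By Markov's inequality, except with probability at most $\delta/4$,

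$$
\|P(Y\mid\mathbf o_{ICL})-f_0\|_\infty\le1-w_{\theta^\star}\le\min\{1,e^{u-\lambda n}\}\le\sqrt{\frac{u}{\lambda n}} .
\tag{10}
$$

The last inequality is immediate if $\lambda n\le u$. Otherwise $e^{u-\lambda n}\le u/(\lambda n)<1$, because $xe^{-x}$ decreases for $x\ge1$. As $u=O(\ln(4m/\delta))$, adding (9) and (10) proves (6).

*Step 3: the ratio.* Summing the coordinates of (8) gives $\mathbb EZ=1+\mathbb ED\ge1-\beta$. It follows that $\mathbb E[\tilde{\mathbf y}-Zf_0]=\mathbb E[D(\mathbf x)(f(\mathbf x)-f_0)]$, which has sup norm at most $\beta$.

The condition on $n$ says that $t\le(1-\beta)/2$. On the event of Step 1 we therefore have $Z\ge1-\beta-t>0$, and

$$
\|\hat{\mathbf y}-f_0\|_\infty=\frac{\|\tilde{\mathbf y}-Zf_0\|_\infty}{Z}\le\frac{\beta+2t}{1-\beta-t}\le\frac{\beta}{1-\beta}+\frac{4t}{(1-\beta)^2}.
$$

Adding (10) proves (7). There are finitely many test inputs, so the constants can be chosen independently of $\mathbf x_{\rm test}$. $\blacksquare$
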